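\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When is Softmax Attention the Only Choice?\\ Uniqueness from Symmetries and Finite Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that symmetry and a finite information principle force the form of attention. Ma and Ying proved that orthogonal equivariant sequence-to-sequence functions resemble self-attention, but their representation has arbitrary coefficients, and they left open how a finite information principle restricts them. We formulate the principle as a bound on the number of reals through which a part of the input can influence an output element. Consider a continuous averaging rule on $\RR^d$ that is equivariant under rotations and translations and has $k$ vectors of knowledge, such as a query. We prove that if every pair of tokens can be compressed from $2d$ numbers to $2d-k-2$, then the rule is exactly softmax attention with an additive position bias. We then allow larger summaries, up to about $(d-k)^2/2$ numbers, and drop the averaging assumption. With summaries of size $m$, a piecewise smooth equivariant function locally reads all but $3m$ tokens through at most $m/(d-k)$ attention heads and some scalar sums. The head weights are given by exponentials of commuting matrices, and multihead softmax attention is the diagonal case. For analytic permutation invariant functions of long sequences, one set of heads works globally and no token is exceptional.
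\end{abstract}

\section{Introduction}
Self-attention~\cite{vaswani} averages the elements of a sequence with weights that are exponentials of inner products. It is natural to ask what singles out this operation. For convolution the question has an exact answer: a linear map that commutes with shifts is a convolution. In this paper we prove a statement of the same kind for attention.

Our starting point is the work of Ma and Ying~\cite{maying}. They consider functions of a sequence $X\in\RR^{d\times n}$ and a \emph{knowledge} matrix $Z\in\RR^{d\times k}$, and show that equivariance under orthogonal changes of the embedding implies
\begin{equation}\label{eqn:my}
f(X,Z)=Xg_1(X^TX,Z^TX,Z^TZ)+Zg_2(X^TX,Z^TX,Z^TZ).
\end{equation}
Here $g_1$ and $g_2$ are arbitrary. So (\ref{eqn:my}) does not explain why each token is scored separately, why the score is linear in the token, why it is exponentiated, or why there are few heads. Ma and Ying proposed a \emph{finite information principle} to narrow down the coefficients. Within an ansatz, they argued that the usual choice is among the simplest, and they left a precise treatment as an open problem.

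We formulate the principle as a bound on the information that passes between parts of the sequence. An output element has \emph{information at most $m$} if every group of tokens influences it only through $m$ real numbers, however large the group is. For a given query, softmax attention has information at most $d+1$, since a group enters only through its partial numerator and denominator. This is the property behind online softmax and FlashAttention~\cite{milakov,dao}. We also use one more symmetry than~\cite{maying}: the origin of the embedding space is arbitrary, as well as its axes.

Our first result (Theorem~\ref{thm:unique}) is that these properties characterize attention. Suppose that a continuous function with these symmetries returns a weighted average of its tokens, with positive weights that may depend on the whole input. If every \emph{pair} of tokens can be compressed from $2d$ numbers to $2d-k-2$, then
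\[
F(X,Z)=\frac{\sum_{j}e^{\ip{q}{x_j}+b_j}\,x_j}{\sum_{j}e^{\ip{q}{x_j}+b_j}},\qquad q=Z\,a(Z^TZ).
\]
This holds for every length $n\geq3$ and every input, provided $d-k\ge4$. No differentiability is assumed. With one knowledge vector, a rule that saves three numbers on every pair is already softmax attention, and hence compresses every group to $d+1$ numbers.

We then study functions with more information, which need not be averages. Each assumption turns out to supply one part of the architecture. Finite information alone forces sum pooling (Theorem~\ref{thm:pool}). Orthogonal equivariance organizes the sums into at most $m/(d-k)$ heads, and translation equivariance makes the head weights exponential (Theorem~\ref{thm:heads}). These statements are local and allow $3m$ exceptional positions. For analytic permutation invariant functions, the heads are global and there are no exceptional positions (Theorem~\ref{thm:perm}). In that case (\ref{eqn:my}) reduces to a gated sum of heads.

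\section{Background and related work}
\subsection{Symmetries, pooling and the softmax}
Symmetry characterizes convolution among linear layers~\cite{kondor}. Orthogonal equivariant functions are described in~\cite{villar,maying}. Sum decompositions of permutation invariant functions are studied in~\cite{zaheer,wagstaff}, where the latent dimension must in general grow with $n$. \^Ong and B\"okman~\cite{ong} solve a problem converse to ours: they determine which multihead attention layers have a given symmetry. Attention has also been motivated by exchangeability~\cite{zhang} and by representations of maps between measures~\cite{furuya,mis}.

The closest results are axiomatic derivations of weighted averages and of the softmax. Luce's axiom~\cite{luce} states that the ratio of two weights does not depend on the other alternatives. Greco~\cite{greco} derives the bilinear attention score from this axiom and a truncation to the lowest harmonic order. In~\cite{billot,hamze}, separately weighted averages are derived from a consistency axiom that relates inputs of different lengths. Acz\'el and Dar\'oczy~\cite{aczel} determine the homogeneous members of a given family of weighted scalar means. Sandomirskiy et al.~\cite{sandomirskiy} characterize mixtures of linear softmax rules by monotonicity, continuity and consistency on product menus. In these works the form of the weights, or an identity that they or the averages must satisfy, is assumed. We assume a bound on a dimension, at a single length, and observe only the output vector, which does not determine the weights when $n>d+1$. Luce's axiom is then a consequence.

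Several ideas in our proofs are classical. Ranks of derivatives as bounds on real-valued communication go back to Abelson~\cite{abelson}. Theorem~\ref{thm:pool} is a real analogue of Szegedy's description of bounded communication under all partitions by commutative monoids~\cite{szegedy}. It is also akin to the Darmois--Koopman--Pitman theorem for non-identical observations~\cite{barankin}. The passage from translation invariance to exponential polynomials is due to Levi-Civita~\cite{levicivita}. The pair rotations in Appendix~\ref{app:unique} are the elastic collisions of kinetic theory~\cite{kac}.

\subsection{Self-attention, one output at a time}
Write $X=[x_1,\dots,x_n]$, and let $X_I$ denote the tokens at the positions $I\subset\{1,\dots,n\}$. Before the value matrix and the residual connection are applied, the $i$-th output of a self-attention head is
\[
X\softmax(X^Tq_i+b),\qquad q_i=W_K^TW_Qx_i/\sqrt{d_1},
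\]
where $d_1$ is the key dimension and $b\in\RR^n$ is an optional position bias. We study one output element $F(X,Z)\in\RR^d$, and we count the query as part of the knowledge. For example, $Z$ may be the single vector $q_i$, or the matrix $[x_i,W_Q^T,W_K^T]$. The sequence and the knowledge are separate arguments of $F$, and a seq2seq function is obtained by evaluating $F$ once for each query.

Throughout, $Z$ has $k$ independent columns spanning a subspace $L$, and $N=d-k$. We decompose a token as $x=s+u$, with $s\in L$ and $u=x^\perp\in L^\perp$. When $Z$ is fixed we write $F(X)$ for $F(X,Z)$.

\section{Equivariance and finite information in the embedding space}
In this section we state the symmetries and the finite information principle. We then characterize one attention head, and afterwards several heads.

\subsection{The symmetries and the principle}
\begin{definition}\label{def:equi}
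$F$ is \emph{orthogonal equivariant} if $F(QX,QZ)=QF(X,Z)$ for all orthogonal $Q$. It is \emph{Euclidean equivariant} if, in addition, $F(X+v\mathbf 1^T,Z)=F(X,Z)+v$ for all $v\in\RR^d$.
\end{definition}

Euclidean equivariance treats tokens as points and knowledge vectors as directions. With $Z$ fixed, our theorems use only the matrices $Q$ with $QZ=Z$. These form the group $O(N)$ acting on $L^\perp$.

\begin{definition}[Finite information principle]\label{def:info}
Fix $Z$ and $n$. A set $I$ of positions has a \emph{summary of size $m$} if there is a continuous map $\Phi_I:\RR^{d\times|I|}\to\RR^m$ such that $F(X)=F(X')$ whenever $\Phi_I(X_I)=\Phi_I(X'_I)$ and $X,X'$ agree outside $I$. The function $F$ has \emph{information at most $m$} if every set of positions has a summary of size $m$.
\end{definition}

The summary may depend on $Z$, $n$ and $I$. Nothing is assumed about how it is decoded, or about how the summaries of different sets are related. This definition differs from Assumption~1 of~\cite{maying}, which asks for a number of parameters independent of $n$. A parameter count cannot single out attention, since it also admits deep compositions and interactions among any fixed number of tokens.

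\subsection{Uniqueness of softmax attention}
We call $F$ an \emph{averaging rule} if, for every $X$, the vector $F(X)$ is a convex combination of $x_1,\dots,x_n$ with strictly positive coefficients. No continuity or consistency is required of the coefficients.

\begin{theorem}\label{thm:unique}
Fix $Z$, and let $n\ge3$ and $d-k\geq4$. For a continuous, Euclidean equivariant averaging rule $F$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every pair of positions has a summary of size $2d-k-2$.
\item[(ii)] $F$ has information at most $d+1$.
\item[(iii)] There are $q\in L$ and $b\in\RR^n$ such that $F(X)=X\softmax(X^Tq+b)$ for all $X$.
\end{enumerate}
In this case $F$ determines $q$, and it determines $b$ up to a common constant.
\end{theorem}

The proof is in Appendix~\ref{app:unique}. Its idea is mechanical. Compression makes two rigid placements of a pair of tokens indistinguishable. By symmetry, the pair can then be rotated freely about a pivot between the two tokens. The pivots of different pairs are consistent, so they are centers of mass for some assignment of masses, and translation equivariance makes the masses exponential. Finally, pair rotations change the configuration so freely that the output can only be the total center of mass.

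\begin{corollary}\label{cor:dot}
Suppose that the hypotheses of Theorem~\ref{thm:unique} and condition (i) hold for every $Z$. Then there are functions $a$ and $b$ such that
\[
F(X,Z)=X\softmax\big(X^TZ\,a(Z^TZ)+b(Z^TZ)\big).
\]
Suppose further that $Z=z$ is a single vector, that $F$ is invariant under permutations of the tokens, and that the unit of length is arbitrary, meaning $F(cX,z/c)=cF(X,z)$ for $c>0$. Then $F(X,z)=X\softmax(\beta X^Tz)$ for a constant $\beta$.
\end{corollary}

\begin{proof}
Normalize $b_1=0$. Uniqueness of the parameters gives $q(QZ)=Qq(Z)$ and $b(QZ)=b(Z)$. Write $q=Za$. Then $a$ and $b$ are orthogonal invariant, so they are functions of $Z^TZ$. Under the further assumptions, permutation invariance gives $b=0$. Rescaling gives $q(z)=c\,q(z/c)$, so $a$ is constant.
\end{proof}

Thus scaled dot-product attention is determined up to its temperature.

\begin{remark}
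Without translation equivariance, every kernel rule $\sum_jK(Z^Tx_j)x_j/\sum_jK(Z^Tx_j)$ with continuous $K>0$ would qualify. Without compression, the mean of two different softmax heads would qualify. Without averaging, one could add a column of $Z$ to the output.
\end{remark}

\subsection{More information and multiple heads}
We now drop the averaging assumption. We call $F$ \emph{piecewise smooth} if it is $C^\infty$ on a dense open set. Such a function may follow different rules in different regions, so its description has to be local. The first step uses no symmetry. In particular, $F$ may depend on the order of the tokens.

\begin{theorem}\label{thm:pool}
Let $F$ be piecewise smooth with information at most $m$. Then every point of a dense open subset of $\RR^{d\times n}$ has a neighborhood in which
\begin{equation}\label{eqn:pool}
F(X)=\rho\big(X_E,S(X)\big),\qquad S(X)=\sum_{j\notin E}\phi_j(x_j),
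\end{equation}
where $|E|\le3m$, the maps $\rho$ and $\phi_j$ are smooth, and $S$ has at most $m$ components.
\end{theorem}

Neither bound depends on $n$. Conversely, on a product neighborhood, a function of the form (\ref{eqn:pool}) has summaries of size $m+d|E|$. The proof is in Appendix~\ref{app:pool}.

The symmetries determine which sums can appear. An \emph{exponential polynomial} is a real function that is a finite sum of terms $P(x)e^{\ell(x)}$, where $P$ is a complex polynomial and $\ell$ is a complex-valued linear function.

\begin{theorem}\label{thm:heads}
In Theorem~\ref{thm:pool}, let $N=d-k\ge4$ and $m<(N-1)(N+2)/2$.

(a) If $F$ is orthogonal equivariant, then $S$ can be taken to consist of the projections onto $L^\perp$ of $H\le m/N$ heads $A_h$, together with at most $m-HN$ scalars $T_l$, where
\[
A_h(X)=\sum_{j\notin E}w_{hj}(x_j)\,x_j,\qquad T_l(X)=\sum_{j\notin E}a_{lj}(x_j).
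\]
The scalar functions $w_{hj}(x)$ and $a_{lj}(x)$ depend only on $Z^Tx$ and $\|x\|^2$.

(b) If $F$ is Euclidean equivariant, then there are commuting real $H\times H$ matrices $M_1,\dots,M_k$ and vectors $c_j\in\RR^H$ such that
\begin{equation}\label{eqn:matrix}
\big(w_{1j}(x),\dots,w_{Hj}(x)\big)^T=\exp\big(M(x)\big)\,c_j,\qquad M(x)=\sum_{i=1}^k(Z^Tx)_i\,M_i .
\end{equation}
Moreover, $a_{lj}(x)=\alpha_{lj}(Z^Tx)+\|x\|^2\sum_h\kappa_{lh}w_{hj}(x)$, where the $\alpha_{lj}$ are exponential polynomials and the $\kappa_{lh}$ are constants.
\end{theorem}

The proof is in Appendix~\ref{app:heads}. Part (a) uses exactly the symmetry of~\cite{maying}. It shows that every head scores each token separately, and that each head costs $d-k$ numbers. In part (b), diagonal matrices $M_i$ give $w_{hj}(x)=c_{hj}e^{\ip{q_h}{x}}$ with $q_h\in L$. These are the weights of multihead softmax attention, with a coefficient for each position. The bound on $m$ is the dimension of the traceless symmetric matrices on $L^\perp$, so it marks the point where matrix-valued sums start to fit in a summary.

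\section{Permutation symmetry and global heads}
A seq2seq function that applies one rule to every query is permutation equivariant if that rule is invariant under permutations of the tokens. For analytic rules, this symmetry removes the exceptional positions and makes the heads global.

\begin{theorem}\label{thm:perm}
Under the hypotheses of Theorem~\ref{thm:heads}(b), suppose that $F$ is real analytic on $\RR^{d\times n}$ and invariant under permutations of the tokens, and let $n\geq4m+2$. Then one can take $E=\emptyset$, take $w_{hj}=w_h$ and $a_{lj}=a_l$ independent of $j$, and use the same $S$ in all neighborhoods. On a dense open set,
\begin{equation}\label{eqn:gated}
F(X)=\sum_{h=1}^H\gamma_h(X)\sum_{j=1}^nw_h(x_j)\,x_j+Z\gamma_0(X),\qquad H\le\frac{m}{d-k}.
\end{equation}
The gates $\gamma_1,\dots,\gamma_H\in\RR$ and $\gamma_0\in\RR^k$ are $O(N)$-invariant, and they are locally functions of the $A_h$ and $T_l$.

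If $F$ is also definable in an o-minimal expansion of the real field, then all eigenvalues of the matrices $M_i$ are real.
\end{theorem}

The proof is in Appendix~\ref{app:perm}. Equation (\ref{eqn:gated}) replaces the $n$ arbitrary coefficients of the tokens in (\ref{eqn:my}) by $H$ gates and by weights with $kH^2+H$ parameters.

\begin{remark}
By Wilkie's theorem~\cite{wilkie}, the real field with $\exp$ is o-minimal. So the last hypothesis holds for every function computed by a finite circuit of arithmetic operations, comparisons, roots, $\exp$ and $\log$. With real eigenvalues, each $w_h$ is a sum of terms
\[
P(Z^Tx)\,e^{\ip qx}=P(Z^T\nabla_q)\,e^{\ip qx},\qquad q\in L.
\]
Every head is then a linear combination of softmax numerators and their derivatives with respect to the query.
\end{remark}

\section{Practical considerations}
\subsubsection*{Replacing the softmax}
Theorem~\ref{thm:unique} states the price of any replacement. A continuous averaging rule that is not softmax attention must either break a symmetry or need at least $2d-k-1$ numbers to summarize some pair of tokens. The theorem also shows that position can enter such a compressible rule only as an additive bias on the scores, as in ALiBi~\cite{press}.

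\subsubsection*{The other heads}
The non-diagonal cases of (\ref{eqn:matrix}) do occur. Let $k=1$, and let $\bar x$ be the mean token. The rules
\[
\bar x+\frac1n\sum_j\ip{z}{x_j-\bar x}\,x_j\qquad\text{and}\qquad \bar x+\frac1n\sum_j\cos\big(\ip{z}{x_j-\bar x}\big)\,(x_j-\bar x)
\]
are analytic, have all our symmetries, and have information $O(d)$. The first is a form of linear attention~\cite{katharopoulos}. Its weights are $1$ and $\ip zx$, which come from a Jordan block. The second uses Fourier features, which come from imaginary eigenvalues. By the Jordan normal form, for $k=1$ every weight is a linear combination of products of exponential, polynomial and Fourier factors.

\subsubsection*{Values, feed-forward layers and depth}
A value matrix can be applied after the average, and a key matrix is absorbed into the query. The map $\rho$ in (\ref{eqn:pool}) plays the role of the feed-forward layer that follows the heads. Our results concern one such step. A deep Transformer need not have bounded information, because its later keys depend on the whole sequence.

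\section{Summary}
Among continuous Euclidean equivariant averaging rules, softmax attention is the only one that compresses every pair of tokens by $k+2$ numbers. With larger summaries, the same symmetries lead to a bounded number of heads with matrix exponential weights. This gives a precise form of the finite information principle of~\cite{maying} under which the architecture follows from the assumptions. Our hypotheses are exact, and we do not prove stability under approximate symmetry or lossy summaries. We also do not know whether saving a single number per pair is enough in Theorem~\ref{thm:unique}.

\begin{thebibliography}{99}\small
\bibitem{abelson} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM} 27, 1980.
\bibitem{aczel} J. Acz\'el and Z. Dar\'oczy. \"Uber verallgemeinerte quasilineare Mittelwerte, die mit Gewichtsfunktionen gebildet sind. \emph{Publ. Math. Debrecen} 10, 1963.
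\bibitem{barankin} E. W. Barankin and A. P. Maitra. Generalization of the Fisher--Darmois--Koopman--Pitman theorem on sufficient statistics. \emph{Sankhy\=a A} 25, 1963.
\bibitem{billot} A. Billot, I. Gilboa, D. Samet and D. Schmeidler. Probabilities as similarity-weighted frequencies. \emph{Econometrica} 73, 2005.
\bibitem{dao} T. Dao, D. Fu, S. Ermon, A. Rudra and C. R\'e. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. \emph{NeurIPS}, 2022.
\bibitem{furuya} T. Furuya, M. V. de Hoop and M. Lassas. Transformers through the lens of support-preserving maps between measures. arXiv:2509.25611, 2025.
\bibitem{goodman} R. Goodman and N. Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
\bibitem{greco} G. Greco. Emergence of the transformer architecture as the score of entropic laws of random measures. arXiv:2610.39614, 2026.
\bibitem{hamze} H. Hamze Bajgiran and H. Owhadi. Aggregation of models, choices, beliefs, and preferences. arXiv:2111.11630, 2021.
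\bibitem{kac} M. Kac. Foundations of kinetic theory. \emph{Proc. Third Berkeley Symposium}, vol.~3, 1956.
\bibitem{katharopoulos} A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. \emph{ICML}, 2020.
\bibitem{kondor} R. Kondor and S. Trivedi. On the generalization of equivariance and convolution in neural networks to the action of compact groups. \emph{ICML}, 2018.
\bibitem{levicivita} T. Levi-Civita. Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum X_i(x)Y_i(y)$. \emph{Rend. Accad. Lincei} 22, 1913.
\bibitem{luce} R. D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.
\bibitem{maying} C. Ma and L. Ying. Why self-attention is natural for sequence-to-sequence problems? A perspective from symmetries. arXiv preprint, October 2022.
\bibitem{milakov} M. Milakov and N. Gimelshein. Online normalizer calculation for softmax. arXiv:1805.02867, 2018.
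\bibitem{mis} S. D. Mis, T. Teolis, I. Dokmani\'c, M. Lassas and M. V. de Hoop. All roads lead to Markov kernel networks: A representation theorem for discretization-stable learning. arXiv:2611.10051, 2026.
\bibitem{ong} T. \^Ong and G. B\"okman. Inherent trade-offs when enforcing correct data symmetries in multi-head self-attention. arXiv:2608.30417, 2026.
\bibitem{press} O. Press, N. A. Smith and M. Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. \emph{ICLR}, 2022.
\bibitem{sandomirskiy} F. Sandomirskiy, P. H. Sung, O. Tamuz and B. Wincelberg. A separability foundation for random coefficients logit. arXiv:2312.04827, version of May 2026.
\bibitem{szegedy} M. Szegedy. Functions with bounded symmetric communication complexity, programs over commutative monoids, and ACC. \emph{J. Comput. Syst. Sci.} 47, 1993.
\bibitem{vaswani} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
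\bibitem{villar} S. Villar, D. Hogg, K. Storey-Fisher, W. Yao and B. Blum-Smith. Scalars are universal: Equivariant machine learning, structured like classical physics. \emph{NeurIPS}, 2021.
\bibitem{wagstaff} E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner and M. Osborne. On the limitations of representing functions on sets. \emph{ICML}, 2019.
\bibitem{wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.
\bibitem{zaheer} M. Zaheer et al. Deep sets. \emph{NeurIPS}, 2017.
\bibitem{zhang} Y. Zhang, B. Liu, Q. Cai, L. Wang and Z. Wang. An analysis of attention via the lens of exchangeability and latent variable models. arXiv:2212.14852.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}
\begin{proof}
Partial numerators and denominators show that (iii) implies (ii). Since $d+1\le 2d-k-2$, (ii) implies (i). Assume (i). Let $G$ be the group of maps $x\mapsto Qx+v$ with $Q\in O(N)$ and $v\in\RR^d$. For $p\in\RR^d$, let $K_p\cong O(N)$ be the subgroup fixing $p$. We use invariance of domain in the following form: a continuous map from a nonempty manifold of dimension greater than $m$ to $\RR^m$ is not injective.

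\medskip\noindent\textbf{Step 1: every pair has a pivot.}
Fix positions $i\ne j$. Write $(x,y)\sim(x',y')$ if putting either pair at these positions gives the same output, for every choice of the other tokens. The group $G$ preserves this equivalence relation.

Equivalent pairs have intersecting open segments. To see this, choose $v$ outside the affine hull of $x,y,x',y'$, which is possible since $d\geq4$, and put $v$ at all other positions. Averaging gives two convex combinations
\[
\alpha x+\beta y+\gamma v=\alpha'x'+\beta'y'+\gamma'v
\]
with positive coefficients. The choice of $v$ forces $\gamma=\gamma'$, and the claim follows.

Now let $x^\perp\neq y^\perp$, and let $\Gamma\subset G$ be the stabilizer of the equivalence class of $(x,y)$. It contains no nontrivial translation, since a power of such a translation would move the segment off itself.

The orbit $G(x,y)$ is the manifold $\RR^d\times S^{N-1}$, of dimension $2d-k-1$. Consider its open subset on which $(x'-y')^\perp$ has positive inner product with $(x-y)^\perp$. The summary is not injective there, so this subset contains two distinct equivalent pairs. Their projected differences are not opposite. Moving one pair to $(x,y)$ by an element of $G$, we find another pair $(x',y')\sim(x,y)$ in the orbit with $(x'-y')^\perp\neq-(x-y)^\perp$. We also have $(x'-y')^\perp\ne(x-y)^\perp$, since otherwise the pairs would differ by a nontrivial translation in $\Gamma$. These two vectors have equal length, so their unit directions $e$ and $e'$ are not parallel.

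Let $p$ be the common point of the two open segments. The stabilizer of $e$ in $K_p$ fixes $x$ and $y$, and the stabilizer of $e'$ fixes $x'$ and $y'$. Both therefore lie in $\Gamma$. Let $K$ be the group they generate. The stabilizer of $e'$ moves $e$ along a connected sphere of positive radius. So for some $\delta>0$, the orbit $Ke$ has points at every angle in $[0,\delta]$ from $e$. Applying the stabilizer of $e$, we see that $Ke$ contains the spherical cap of radius $\delta$ around $e$, and hence around each of its points. Thus $K$ is transitive on $S^{N-1}$. It contains the full stabilizer of $e$, so $K=K_p$.

We have found a point $p$ on the open segment from $x$ to $y$ such that $(gx,gy)\sim(x,y)$ for all $g\in K_p$. We call it a \emph{pivot}.

\medskip\noindent\textbf{Step 2: the pivots are consistent.}
Put $x,y,z$ at distinct positions $i,j,l$, and put $v$ at any remaining positions, where $x^\perp,y^\perp,z^\perp,v^\perp$ are affinely independent. The output has unique barycentric coordinates,
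\[
F=\alpha x+\beta y+\gamma z+\eta v,\qquad \alpha,\beta,\gamma>0.
\]
Let $p$ be a pivot of $(x,y)$. Since $N\geq4$, some $g\in K_p$ moves $x$ out of the affine hull of these four points. Replacing $(x,y)$ by $(gx,gy)$ leaves $F$ unchanged, and $gy$ lies on the line through $gx$ and $p$. So $F$ is an affine combination of $gx,p,z,v$. The coefficient of $gx$ is zero, because $F,p,z,v$ all lie in the original hull. Uniqueness of barycentric coordinates gives
\[
p=\frac{\alpha x+\beta y}{\alpha+\beta}.
\]
Hence the pivot is unique, and $h_{ij}(x,y)=\log(\alpha/\beta)$ does not depend on $l$, $z$ or $v$. The function $h_{ij}$ is continuous and $G$-invariant, since $F$ is continuous and equivariant. Applying this to the three pairs in one configuration gives
\begin{equation}\label{eqn:cocycle}
h_{ij}(x,y)+h_{jl}(y,z)=h_{il}(x,z),\qquad h_{ij}(x,y)=-h_{ji}(y,x).
\end{equation}

\medskip\noindent\textbf{Step 3: the masses are exponential.}
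By invariance, $h_{ij}$ is a function $h_{ij}(s,r)$ of the component $s$ of $x-y$ in $L$ and of $r=\|(x-y)^\perp\|>0$. Equation (\ref{eqn:cocycle}) reads
\[
h_{ij}(s,r)+h_{jl}(s',r')=h_{il}(s+s',r'')
\]
whenever $r,r',r''$ are the sides of a nondegenerate triangle. Taking $r=r'$ large shows that $h_{il}$ does not depend on its second argument.

Put $\ell_{ij}(s)=h_{ij}(s)-h_{ij}(0)$. Setting $s'=0$ or $s=0$ gives $\ell_{ij}=\ell_{il}=\ell_{jl}$. Since $n\ge3$, all the $\ell_{ij}$ are the same continuous additive function, which is $\ip q\cdot$ for some $q\in L$. With $b_1=0$ and $b_i=h_{i1}(0)$ for $i\neq1$, we obtain
\begin{equation}\label{eqn:odds}
h_{ij}(x,y)=\ip{q}{x-y}+b_i-b_j.
\end{equation}
Thus every pivot is the center of mass of its pair for the masses $\mu_j=e^{\ip q{x_j}+b_j}$.

\medskip\noindent\textbf{Step 4: pair rotations.}
It remains to show that $F(X)$ is the center of mass for every $X$. A translation multiplies all masses by the same factor, so we may assume $\sum_j\mu_jx_j=0$ and prove $F(X)=0$. Write $x_j=s_j+u_j$. By continuity, we may assume that the $u_j$ are not all zero. Keep the $s_j$ fixed, so that the masses are fixed too. Then $(u_j)_j$ lies on a sphere
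\[
\Sigma=\Big\{(u_j)_j:\ \sum_j\mu_ju_j=0,\ \ \sum_j\mu_j\|u_j\|^2=\varepsilon\Big\},\qquad\varepsilon>0.
\]
We claim that $F$ is constant on $\Sigma$.

Rotating a pair about its center of mass preserves $\Sigma$ and $F$. When $u_i\neq u_j$, the velocities of these rotations are the vectors with entry $v/\mu_i$ at $i$, entry $-v/\mu_j$ at $j$ and zero elsewhere, where $v\in L^\perp$ is any vector orthogonal to $u_i-u_j$. Suppose that $(\lambda_j)_j$ is orthogonal to all these velocities in the inner product $\sum_j\mu_j\ip\cdot\cdot$. Then $\lambda_i-\lambda_j$ is a multiple of $u_i-u_j$ whenever $u_i\ne u_j$.

Assume that the $u_j$ are not all collinear. On a noncollinear triple the three multiples agree, because the three differences sum to zero. So $\lambda_j=a+cu_j$ on this triple, for a vector $a$ and a scalar $c$. Every other point forms a noncollinear triple with two of these three, so the formula holds for all $j$. Such a vector $(\lambda_j)_j$ is normal to $\Sigma$. Hence the velocities span the tangent space of $\Sigma$. A composition of finitely many one-parameter groups of pair rotations is then a submersion at the origin, and it reaches a neighborhood of the given point.

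So $F$ is locally constant on the noncollinear part of $\Sigma$. The collinear part consists of the rank-one tensors on a sphere in $\RR^{n-1}\otimes\RR^N$. It is a closed submanifold of codimension $(n-2)(N-1)\geq2$. Its complement is connected and dense, which proves the claim.

\medskip\noindent\textbf{Step 5: the output.}
The sphere $\Sigma$ is preserved by $(u_j)\mapsto(-u_j)$, so equivariance gives $F^\perp=0$ on $\Sigma$. Let $z\in L$. If $\ip z{s_j}=0$ for all $j$, then $\ip zF=0$ by averaging. Otherwise, take a unit vector $e\in L^\perp$ and choose $\tau>0$ such that $u_j'=\tau\ip z{s_j}e$ defines a point of $\Sigma$. This is possible because $\sum_j\mu_js_j=0$. All the tokens $s_j+u'_j$ lie in the hyperplane $\ip ex=\tau\ip zx$, and so does their average $F$. Hence $\tau\ip zF=\ip eF=0$.

Therefore $F(X)=0$, which proves (iii). Any parameters satisfying (iii) also satisfy (\ref{eqn:odds}), and this gives their uniqueness.
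\end{proof}

\section{Proof of Theorem~\ref{thm:pool}}\label{app:pool}
A \emph{box} is a product of open balls, one for each token, on which $F$ is smooth. Let $F_1,\dots,F_d$ be the components of $F$, and let $\dd_I$ be the differential in the variables $X_I$. For a box $B$, a point $X\in B$ and disjoint sets $I,T$ of positions, define
\[
W^B_{I,T}(X)=\spn\big\{\dd_IF_l(X'):\ 1\le l\le d,\ X'\in B,\ X'\text{ agrees with }X\text{ outside }T\big\}.
\]
This space does not depend on $X_T$, and it increases with $T$ and $B$. For $I'\subset I$, its projection onto the coordinates of $I'$ is $W^B_{I',T}(X)$. We prove a statement that also keeps track of symmetries.

\begin{lemma}\label{lem:pool}
Let $F$ be as in Theorem~\ref{thm:pool}. Every nonempty open set contains boxes $B'\subset B$ with the following property. There are a set $E$ with $|E|\le3m$ and complement $R$, and a smooth map $S=\sum_{j\in R}\phi_j(x_j)$ on $B'$ with at most $m$ components, such that the space $V$ spanned by $1$ and the components of $S$ satisfies:
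\begin{enumerate}
\item[(1)] At every point of $B'$, the differentials of the functions in $V$ span $W^B_{R,E}$, and this space has constant dimension.
\item[(2)] If $F(g_tX)=g_tF(X)$ for a one-parameter group $g_t$ of affine maps of $\RR^d$, then $V$ is closed under $\sigma\mapsto\partial_t(\sigma\circ g_t)|_{t=0}$.
\end{enumerate}
\end{lemma}

By (1), $S$ has constant rank and $\dd_RF$ vanishes on the kernel of $\dd S$. The constant rank theorem then gives (\ref{eqn:pool}) near every point of $B'$. Since the initial open set is arbitrary, Theorem~\ref{thm:pool} follows.

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
\textbf{Step 0: constant ranks.}
Every $W^B_{I,T}(X)$ has dimension at most $m$. Otherwise there are $m+1$ functions of the form $X_I\mapsto F_l(X_I,Y)$ with independent differentials at a point. Together they are injective on a disc of dimension $m+1$. They factor through $\Phi_I$, so $\Phi_I$ is injective on this disc, contradicting invariance of domain.

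In the given open set, choose a box $B$ that minimizes the sum over all $I,T$ of the integers
\[
r(I,T)=\max_{X\in B}\dim W^B_{I,T}(X).
\]
Every smaller box then has the same maxima. Write $W_{I,T}=W^B_{I,T}$. The set where its dimension is $r(I,T)$ is open, and it is dense because every smaller box attains the maximum. Pass to a working box inside $B$ on which all the $W_{I,T}$ have maximal dimension. They are smooth vector bundles there. We will shrink the working box finitely many times, keeping $B$ fixed.

These bundles have a minimality property.
\begin{quote}
(M) If a smooth bundle $W'$ over a sub-box of the working box is independent of $X_T$ and contains all $\dd_IF_l$, then $W_{I,T}\subset W'$ on this sub-box.
\end{quote}
Indeed, for every still smaller box $C$ we have $W^C_{I,T}\subset W'$, and $W^C_{I,T}=W_{I,T}$ at some point of $C$. So the inclusion holds on a dense set, and hence everywhere by continuity.

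\medskip\noindent\textbf{Step 1: separating the variables.}
Call a one-form \emph{separated} if, for each $j$, the coefficients of $\dd x_j$ depend only on $x_j$. We find $E$ with $|E|\le2m$ such that $W_{R,E}$ has a frame of separated forms.

Let $r_0\le m$ be the largest of all the numbers $r(I,T)$, and choose $P$ with $r(P,P^c)=r_0$. Start from $T=\emptyset$, and add positions of $P^c$ to $T$ one at a time, as long as some addition increases $r(P,T)$. At the end, $|T|\le r_0$ and $W_{P,T}=W_{P,T\cup\{j\}}$ for every $j\in P^c$. So $W_{P,T}$ is independent of $X_{P^c}$, and (M) gives $r(P,T)=r_0$.

After shrinking the box, choose $r_0$ scalar coordinates onto which $W_{P,T}$ projects isomorphically. Let $I\subset P$ be the set of their positions. Put $E=I\cup T$ and $R=E^c$, so that $|E|\le2m$.

By maximality of $r_0$, the bundle $W_{I\cup R,T}$ has rank $r_0$. It has a unique frame that is the identity matrix on the chosen coordinates. Let $C_j(X)$ be the block of this frame at a position $j\in R$. It is determined by $W_{I\cup\{j\},T}$. Again by maximality,
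\[
W_{I\cup\{j\},T}=W_{I\cup\{j\},(I\cup\{j\})^c},
\]
and the right side depends only on $X_I$ and $x_j$. Hence $C_j=C_j(X_I,x_j)$.

For each fixed value $A$ of $X_I$, the rows of $[C_j(A,x_j)]_{j\in R}$ are separated forms. They span $W_{R,T}$ at $X_I=A$, so they are sections of $W_{R,E}$. As $A$ varies over the working box $C$, they span a space containing $W^C_{R,E}$, which has dimension $r(R,E)$ at some point. Choose a basis among them at that point and shrink the box. This gives the separated frame.

\medskip\noindent\textbf{Step 2: making every position redundant.}
Suppose that separated forms span $W_{R,E}$, and let $j\in R$. After their $j$-th blocks are deleted, they span $W_{R\setminus\{j\},E}$. This bundle is therefore independent of $x_j$, and by (M) it equals $W_{R\setminus\{j\},E\cup\{j\}}$. So moving a position from $R$ to $E$ simply deletes its block.

Make such moves as long as one of them lowers the rank. If $t$ moves are made, the final rank is $r\le m-t$. After shrinking the box, choose among the forms a frame $\omega=[\omega_j(x_j)]_{j\in R}$ with $r$ rows. It still has rank $r$ when any one block is deleted. This has the following consequence.
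\begin{quote}
$(*)$ Every separated section $\theta$ of $W_{R,E}$ is a linear combination of the rows of $\omega$ with constant coefficients.
\end{quote}
Indeed, write $\theta=\lambda(X_R)\,\omega$. For each $j$, the blocks other than $j$ determine $\lambda$, and they do not involve $x_j$. So $\lambda$ is constant.

\medskip\noindent\textbf{Step 3: symmetries.}
Let $g_t$ be as in (2). On a small box and for small $t$, the pullback $g_t^*W_{R,E}$ is independent of $X_E$, because $g_t$ acts on each token separately. It contains the differentials $\dd_R(F_l\circ g_t)$, and by equivariance these have the same span as the $\dd_RF_l$. By (M) and equality of ranks, $g_t^*W_{R,E}=W_{R,E}$. So the rows of $\partial_t(g_t^*\omega)|_{t=0}$ are separated sections of $W_{R,E}$ throughout the working box. By $(*)$, there is a constant matrix $D$ such that
\begin{equation}\label{eqn:lie}
\partial_t(g_t^*\omega_j)|_{t=0}=D\,\omega_j\qquad\text{for all }j\in R.
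\end{equation}

\medskip\noindent\textbf{Step 4: integration.}
Near each point, $\omega=\Lambda\,\dd\Psi$, where $\Psi$ consists of $r$ functions of the form $X_R\mapsto F_l(X_R,Y)$ and $\Lambda$ is a smooth invertible matrix. So the exterior derivative $\dd\omega=\dd\Lambda\wedge\dd\Psi$ restricts to zero on $\ker\omega$, which has codimension $r$.

Let $J$ be the set of positions $j\in R$ for which $\dd\omega_j$ is not identically zero. Since the variables are separated, there is a point at which $\dd\omega_j\ne0$ for all $j\in J$. At this point, a generic linear combination of the rows of $\dd\omega$ is a block diagonal skew form with $|J|$ nonzero blocks. Its rank is at least $2|J|$. A skew form that restricts to zero on a subspace of codimension $r$ has rank at most $2r$. Hence $|J|\le r$.

Move $J$ to $E$. Then $|E|\le2m+t+r\le3m$. For the remaining positions, $\omega_j$ is closed on a ball, so $\omega_j=\dd\phi_j$. Put $S=\sum_{j\in R}\phi_j(x_j)$. The first paragraph of Step 2 gives (1). By (\ref{eqn:lie}), the function $\partial_t(S\circ g_t)|_{t=0}-DS$ is constant, which gives (2).
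\end{proof}

\section{Proof of Theorem~\ref{thm:heads}}\label{app:heads}
We use two standard facts about $\so(N)$ for $N\ge4$; see~\cite{goodman}. First, its finite-dimensional representations are completely reducible. Second, by the branching rule, a finite-dimensional irreducible complex representation has a nonzero vector annihilated by $\so(N-1)$ only if it is the space $\mathcal H_\ell$ of homogeneous harmonic polynomials of some degree $\ell$. These spaces are self-dual. Their dimensions $1,\ N,\ (N-1)(N+2)/2,\dots$ increase with $\ell$.

\begin{proof}
(a) Take $V$ from Lemma~\ref{lem:pool}, and shrink the balls so that they avoid $L$. An element $\xi\in\so(N)$ acts on functions by differentiation along $x\mapsto\xi x$. By (2), $V$ is closed under this action. Therefore so is the space $U_j$ spanned by $1$ and the components of $\phi_j$. A function on one of the balls that is annihilated by $\so(N)$ depends only on $(s,\|u\|^2)$, or equivalently on $(Z^Tx,\|x\|^2)$. We call such functions \emph{invariant}.

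Let $U$ be a nontrivial irreducible summand of the complexification of $U_j$. Its dimension is at most $m$. Evaluation at a suitable point $x$ is a nonzero functional on $U$, and it is annihilated by the stabilizer $\so(N-1)$ of $x$. So $U\cong\mathcal H_\ell$, and the bound on $m$ forces $\ell=1$. Thus a basis of $U$ forms a map $\psi$ into $\mathbb C^N$ with $\dd\psi_x(\xi x)=\xi\psi(x)$. The stabilizer of $x$ annihilates $\psi(x)$, so $\psi(x)=w(x)u$ for a scalar function $w$. The same equation shows that $w$ is invariant. Consequently, every element of $U_j$ has the form
\begin{equation}\label{eqn:affine}
a(s,\|u\|^2)+\ip{\mathbf w(s,\|u\|^2)}{u},
\end{equation}
where $\mathbf w$ takes values in $L^\perp$. This decomposition is unique, since an affine function is determined by its values on an open piece of a sphere.

Since $V\subset\sum_jU_j$, complete reducibility gives $V=V_0\oplus V_1$. Here $V_0$ consists of sums $\sum_ja_j(x_j)$ of invariant functions, and $V_1$ consists of sums $\sum_j\ip{\mathbf w_j(x_j)}{u_j}$ with invariant $\mathbf w_j$. On $V_1$, the element $\xi$ acts by $\mathbf w_j\mapsto\xi^T\mathbf w_j$. Skew matrices generate the algebra of all $N\times N$ matrices. So $V_1$ is closed under applying any one matrix to all the $\mathbf w_j$.

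Let $u^1,\dots,u^N$ be orthonormal coordinates on $L^\perp$. Applying matrix units, we obtain a space $\mathcal W$ of tuples $(w_j)_{j\in R}$ of invariant scalar functions such that
\[
V_1=\bigoplus_{\nu=1}^N\Big\{\sum_{j\in R}w_j(x_j)\,u_j^\nu:\ (w_j)_j\in\mathcal W\Big\}.
\]
Choose a basis $(w_{hj})_j$, $h=1,\dots,H$, of $\mathcal W$, and a basis $T_l$ of $V_0$ modulo constants. Since $\dim V\le m+1$, there are at most $m-HN$ functions $T_l$. Together with $1$ and the components of the $A_h^\perp$, they form a basis of $V$. This proves (a).

\medskip
(b) Now $V$ is also closed under differentiation along simultaneous translations, and each $U_j$ is closed under all partial derivatives. A basis of $U_j$ therefore satisfies a first-order linear system with constant commuting coefficient matrices. So $U_j$ consists of exponential polynomials.

Let a prime denote the derivative with respect to $\|u\|^2$. For $(w_j)_j\in\mathcal W$ we have $w_ju^1\in U_j$. Differentiating in the coordinate $u^2$ gives $2w_j'u^1u^2\in U_j$. By (\ref{eqn:affine}), this function is affine in $u$ wherever $s$ and $\|u\|$ are fixed. The product $u^1u^2$ is not affine on any open piece of a sphere, so $w_j'=0$. Thus $w_j$ depends only on $s$.

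Differentiation along $v\in L$ now preserves $\mathcal W$. Put $w_{\cdot j}=(w_{1j},\dots,w_{Hj})^T$. Then
\[
\partial_vw_{\cdot j}=M(v)\,w_{\cdot j},
\]
where the matrix $M(v)$ is linear in $v$ and independent of $j$. As $j$ and $s$ vary, the vectors $w_{\cdot j}(s)$ span $\RR^H$. Equality of mixed derivatives therefore shows that the matrices $M(v)$ commute. Solving the system gives $w_{\cdot j}(s)=\exp(M(s))c_j$. This is (\ref{eqn:matrix}), since $s$ is a linear function of $Z^Tx$.

Finally, differentiating $T_l$ along the translation in the coordinate $u^1$ gives $2\sum_ja_{lj}'u_j^1\in V_1$. So $(a'_{lj})_j\in\mathcal W$, that is, $a'_{lj}=\sum_h\kappa_{lh}w_{hj}$ for some constants $\kappa_{lh}$. It follows that $a_{lj}-\|x\|^2\sum_h\kappa_{lh}w_{hj}$ depends only on $s$. It is an exponential polynomial, which proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:perm}}\label{app:perm}
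\begin{proof}
Take $E$, $R$ and $V$ from one box in the proof of Theorem~\ref{thm:heads}(b). Then $|R|\geq n-3m\ge m+2$. The elements of $V$ are exponential polynomials, so they extend to all values of $X_R$. Below, ``generically'' means on a dense open set.

\medskip\noindent\textbf{Step 1: the sums are symmetric.}
Let $W(X_R)$ be the span of the $\dd_RF_l(X_R,Y)$ over all $l$ and all $Y\in\RR^{d\times|E|}$. By analyticity, the span is unchanged when $Y$ is restricted to an open set. So $W=W^B_{R,E}$ on the box. Let $r\le m$ be its rank there.

Choose $\sigma=(\sigma_1,\dots,\sigma_r)$ in $V$, and a tuple $\Psi$ of $r$ functions of the form $F_l(\cdot,Y)$, such that $\dd\sigma$ and $\dd\Psi$ are both bases of $W$ at a point of the box. Minors that vanish on the box vanish everywhere. Hence $W$ lies in the row space of $\dd\sigma$ wherever $\dd\sigma$ has rank $r$. Generically, $\dd\sigma$ and $\dd\Psi$ are both bases of $W$, and $W$ contains the differential of every element of $V$.

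The field $W$ is preserved by permutations of $R$. If deleting one block lowered its generic rank, then deleting any block would. At a generic point, $W$ would then contain a nonzero covector supported in each block, which would give $r\geq|R|>m$. So no block is needed for full rank, and the argument for $(*)$ in Appendix~\ref{app:pool} applies on a small box. With analytic continuation, it shows that every analytic sum $\sum_{j\in R}\psi_j(x_j)$ whose differential lies generically in $W$ belongs to $\spn(1,\sigma_1,\dots,\sigma_r)$. Therefore $V$ equals this span, and $V$ is preserved by permutations of $R$.

Modulo constants, the sums $\sum_{j\in R}\psi_j(x_j)$ form a direct sum of copies of the permutation representation $\RR^R$. This representation has two irreducible components, the trivial one and one of dimension $|R|-1>m$. So permutations act trivially on $V$ modulo constants. Taking $\sigma$ to be the basis $(A_h^\perp,T_l)$ and dropping constants, we get
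\[
\sigma(X_R)=\sum_{j\in R}\phi(x_j)
\]
for a single map $\phi:\RR^d\to\RR^r$. In particular, $w_{hj}=w_h$, and we may take $a_{lj}=a_l$.

\medskip\noindent\textbf{Step 2: no position is exceptional.}
By permutation invariance, the following holds generically. For every set $R'$ of $|R|$ positions, there is a matrix $\lambda_{R'}(X)$ with
\[
\dd_jF(X)=\lambda_{R'}(X)\,\dd\phi(x_j)\qquad\text{for all }j\in R'.
\]
Moreover, any $|R|-1$ of the blocks $\dd\phi(x_j)$ together have rank $r$. So $\lambda_{R'}$ does not change when one position of $R'$ is replaced, and it is the same for all $R'$. With $S(X)=\sum_{j=1}^n\phi(x_j)$, we obtain $\dd F=\lambda\,\dd S$, where $\dd S$ has rank $r$. Thus $F$ is locally a smooth function of $S$ on a dense open set. From now on, the sums $A_h$ and $T_l$ run over all positions.

\medskip\noindent\textbf{Step 3: the gates.}
The bounds $H\le m/N$ and $m<(N-1)(N+2)/2$ give $H\le N/2$. So at each $X$, the orthogonal complement $Y$ of $L+\spn\{A_h(X)\}$ has dimension at least $2$. Let $\xi$ be any infinitesimal rotation of $Y$. The scalars $T_l$ are invariant and $\xi A_h(X)=0$, so $\dd S_X(\xi X)=0$. For generic $X$, equivariance and Step 2 give
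\[
\xi F(X)=\dd F_X(\xi X)=0.
\]
Hence $F(X)$ has no component in $Y$, which proves (\ref{eqn:gated}).

The functions $w_h$ are linearly independent and $H\le\min(n,N)$, so the vectors $A_h^\perp$ are generically independent. The gates are then uniquely determined by $F$ and the $A_h$. It follows that they are $O(N)$-invariant and are locally functions of the $A_h$ and $T_l$.

\medskip\noindent\textbf{Step 4: real eigenvalues.}
Suppose that $F$ is definable. Fix $j\in R$, and fix the other tokens of $R$ at generic values, so that their blocks of $\dd\sigma$ have rank $r$. For every $x_j$ we then have $\dd\Psi=\Lambda(x_j)\,\dd\sigma$. The fixed blocks express $\Lambda$ linearly in terms of derivatives of $F$. So $\Lambda$ is definable and analytic, and it is generically invertible. Therefore $\dd\phi=\Lambda^{-1}\dd_j\Psi$ is definable on a dense set, and by continuity it is definable everywhere. Each $w_h$ is the derivative in $u^1$ of the component $w_hu^1$ of $\phi$. So $w=(w_1,\dots,w_H)^T$ is definable.

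Suppose that $M(v)$ had a nonreal eigenvalue $\zeta$ for some $v\in L$, with left eigenvector $y$. Choose $s$ with $y^Tw(s)\ne0$. Then
\[
t\mapsto\operatorname{Re}\,y^Tw(s+tv)=\operatorname{Re}\big(e^{\zeta t}\,y^Tw(s)\big)
\]
would be a definable function with an infinite discrete zero set. This is impossible, since in an o-minimal structure every definable subset of $\RR$ is a finite union of points and intervals.
\end{proof}

\end{document}
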